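\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Cmax}{\mathcal{C}}
\newcommand{\Inv}{\mathcal{S}}
\newcommand{\Core}{\mathcal{R}}
\newcommand{\Goal}{\mathcal{G}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\pos}{\mathrm{Pos}}
\newcommand{\stay}{\mathrm{Stay}}
\newcommand{\GF}{\mathbf{GF}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\title{Almost-Sure Control of Convex Stochastic Linear Systems\\ is All or Nothing for Tail Specifications}
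\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the set of initial states from which a stochastic linear system can satisfy a specification with probability~1 depends on the specification. The state and control spaces are compact and convex, the state must remain in its space, and the i.i.d.\ noise has a positive density on a convex body. For tail specifications, which include the GR(1) formulas built from recurrence conditions, we prove that this set is either empty or equal to the maximal robust controlled invariant set. Neither controllability nor strict feasibility is assumed, and an adversary may change the dynamics in every step, provided that its moves are observed. The proof transfers a winning strategy from one initial state to any other state of that set. It also shows that every non-empty closed invariant set can be reached almost surely from the whole maximal one, and for uniform noise we find the exact worst-case distribution of the time needed. For systems without an adversary, we show that the optimal probability of a prefix-independent specification is either identically zero or equal to the optimal probability of safety, and that the nested fixed point for almost-sure reachability needs exactly two outer passes in the worst case.
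\end{abstract}

\section{Introduction}\label{sec:intro}

Synthesis for a probabilistic model usually starts from its almost-sure winning set, the set of states from which some strategy satisfies the specification with probability~1. In a finite Markov decision process (MDP), this set can vary widely with the specification. The model may have many end components, and the classical algorithms may need one outer pass for each component that they discard~\cite{baier}.

Svore\v{n}ov\'{a} et al.~\cite{source} posed the problem of computing the winning set for stochastic linear systems with polytopic state, control and noise spaces, and with specifications from an extension of the GR(1) fragment~\cite{gr1} of Linear Temporal Logic (LTL). They approximate the set cell by cell, by refining a probabilistic game. Later work treats nonlinear dynamics and richer objectives using finite games~\cite{buchi,parity}, interval-valued models~\cite{dutreix}, supermartingales~\cite{abate}, and nested fixed points over the continuous state space~\cite{fair}.

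Two details in~\cite{source} suggest that the linear case is special. The winning set in the case study comes out as a single polytope, and the reachability procedure used there for comparison has no outer loop. In this work, we ask which sets can be winning sets of a given stochastic linear system. We focus on tail specifications, those that are unaffected by changing finitely many steps of a trace. They include the GR(1) winning conditions $\bigwedge_i \GF\,\Hyp_i \Rightarrow \bigwedge_j \GF\,\Goal_j$, all parity conditions on states, and thresholds on long-run averages. They do not include the permanent avoidance of obstacles.

The answer is that at most two sets occur. Suppose that the state and control spaces are compact and convex, and that the noise has a positive density on a convex body. Then the winning set is either empty or equal to the maximal robust controlled invariant set $\Cmax$, which does not depend on the specification (Th.~\ref{th:main}). This remains true against an adversary whose moves are observed. A sound synthesis method may therefore stop as soon as it certifies one initial state. We also show that every non-empty closed invariant set can be reached almost surely from all of $\Cmax$. For uniform noise, the expected time is at most $(N+1)\kappa$, where $N$ is the dimension and $\kappa$ is the diameter of the state space in units of the noise set. The underlying bound on the distribution of this time is attained (Th.~\ref{th:attr}).

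For systems without an adversary we obtain four more results.
\begin{itemize}
\item The optimal probability of a prefix-independent specification is either zero everywhere, or everywhere equal to the optimal probability of staying in the state space (Th.~\ref{th:value}).
\item One convex set, the recurrent core, determines which goals can be visited infinitely often. This gives a criterion for a GR(1) winning condition to be satisfiable (Th.~\ref{th:gr1}).
\item If the state must remain in its space forever, then a target is either reachable almost surely from all of $\Cmax$, or every strategy that reaches it almost surely does so within $\lceil\kappa\ln\kappa\rceil$ steps (Th.~\ref{th:horizon}).
\item Two outer passes of the MDP reachability algorithm always suffice, and one does not (Th.~\ref{th:passes}). This corrects Algorithm~1 in the arXiv version of~\cite{source}.
\end{itemize}

The main new ingredient is a way to transfer strategies between initial states. The controller writes the state as a convex combination of two simulated copies of the system, one merely safe and one winning. Whenever the noise falls short of the boundary of its range, the controller uses the shortfall to move weight to the winning copy. After finitely many steps, the real system coincides with that copy.

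The closest earlier work is in set-theoretic control. Splitting the state between an outer and an inner invariant set is the idea of interpolating control~\cite{nguyen}, and we borrow it. What we add is the reduction of the interpolation weight by the noise, done in a way that preserves events of probability zero. Liu and Ozay~\cite{liu} prove that, under worst-case disturbances, the backward reachable sets of a convex invariant set converge to $\Cmax$ if one of them contains that set in its interior. They also show that without this condition the sets may not grow at all. For random noise, Th.~\ref{th:attr} needs no such condition and reaches the set in finite time, also from the boundary of $\Cmax$. Related results concern the tracking of constant references~\cite{blanchini}, the almost-sure convergence of input-to-state stable closed loops~\cite{munoz}, and the uniqueness of the control set of a controllable linear system without state constraints~\cite{colonius}.

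On the probabilistic side, the use of L\'evy's zero-one law to find states of value~1 is familiar from finite games with tail objectives~\cite{tail1,tail2}. The link between infinite-horizon safety and reaching a robust invariant set appears in~\cite{gao}. Majumdar, Mallik and Soudjani~\cite{buchi} show that, in general controlled Markov processes, the probability of a B\"uchi condition can exceed the probability of reaching its winning set, and they ask when equality holds. For the present class, Th.~\ref{th:main} and~\ref{th:value} give equality of the optimal probabilities whenever the winning set is non-empty.

Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:pf} states the question. The constructions and theorems are in Sec.~\ref{sec:solution}. In Sec.~\ref{sec:case} we solve the double integrator example of~\cite{source} in closed form, and Sec.~\ref{sec:concl} lists open questions. Two lemmas that do not use convexity of the state space are proved in the appendix.

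\section{Notation and preliminaries}\label{sec:prelim}

Sums and differences of sets are taken elementwise, and $\vol$ is Lebesgue measure on $\mathbb{R}^N$. We write $x(i)$ for the $i$-th coordinate of $x$, and $w_{<t}$ for $(w_0,\dots,w_{t-1})$.

\subsection{Convex sets}

Let $\W\subset\mathbb{R}^N$ be a convex body, that is, a compact convex set with non-empty interior. All distances are measured in the norm $\|\cdot\|$ whose unit ball is $\W-\W$. The \emph{slack} of $w\in\W$ in direction $v$ is
\[
s(w,v)=\sup\{r\ge 0\mid w+rv\in\W\}\in[0,\infty].
\]
The first part of the next lemma is a classical observation~\cite{rogers}.

\begin{lemma}\label{lem:convex}
(a) If $\|v\|\le 1$, then $\vol(\W\cap(\W-v))\ge(1-\|v\|)^N\vol(\W)$.

(b) If $z+\W$ and $z+v+\W$ lie in a set of diameter $\kappa$, then $\|v\|\le\kappa-1$.
\end{lemma}

\begin{proof}
Write $v=r(w''-w')$ with $r=\|v\|$, $w',w''\in\W$ and $\|w''-w'\|=1$. For (a), the set $(1-r)\W+rw'$ lies in $\W$, and so does its translate by $v$. For (b), the points $z+v+w''$ and $z+w'$ are at distance $r+1$.
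\end{proof}

\subsection{Probability}

Let $\mu$ be a probability measure with a density that is positive on $\W$ and zero elsewhere. We use the following standard facts.
\begin{itemize}
\item[(F1)] The functions $z\mapsto\int h(z+w)\,\mu(dw)$, for Borel $h$ with $|h|\le1$, are equicontinuous. This is continuity of translation in $L^1$.
\item[(F2)] $\sup_z\mu(Y-z)\to0$ as $\vol(Y)\to0$.
\item[(F3)] If $h$ is continuous on a compact set of pairs $(x,u)$, then $\max_u h(x,u)$ is Borel on the projection of that set, and it is attained by a Borel function of $x$ \cite[Prop.~7.33]{shreve}.
\item[(F4)] Let $(\mathcal F_t)$ be a filtration. For $L\in\mathcal F_\infty$, $\Prob(L\mid\mathcal F_t)$ converges almost surely to the indicator of $L$. Events $E_t\in\mathcal F_t$ occur infinitely often almost surely on the set where $\sum_t\Prob(E_{t+1}\mid\mathcal F_t)=\infty$. Both results are due to L\'evy, see~\cite{williams}.
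\end{itemize}

\subsection{Specifications}

\begin{definition}[Tail specifications]
A specification is a Borel set of infinite sequences. It is a \emph{tail} specification if membership is unaffected by changing finitely many entries. It is \emph{prefix-independent} if membership is unaffected by deleting the first entry.
\end{definition}

Every prefix-independent specification is a tail specification. We write $\mathbf F\,\Goal$, $\GF\,\Goal$ and $\mathbf{FG}\,\Goal$ when the state is in $\Goal$ at some time, infinitely often, and from some time on, respectively.

\begin{definition}[GR(1) winning conditions]
A GR(1) winning condition is a formula
\begin{equation}\label{eq:gr1}
\bigwedge_{i\in I}\GF\,\Hyp_i\ \Longrightarrow\ \bigwedge_{j\in J}\GF\,\Goal_j,
\end{equation}
where $I,J$ are finite and the sets $\Hyp_i,\Goal_j\subseteq\mathbb{R}^N$ are Boolean combinations of half-spaces.
\end{definition}

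These formulas are prefix-independent. The fragment used in~\cite{source} is larger and also contains formulas that are not tail specifications, see Ex.~\ref{ex:obstacle}.

\section{Problem Formulation}\label{sec:pf}

A \emph{system} has a state space $\X\subset\mathbb{R}^N$ and a control space $\U\subset\mathbb{R}^M$, both non-empty, compact and convex. Let $\kappa$ be the diameter of $\X$. The dynamics are
\begin{equation}\label{eq:sys}
x_{t+1}=f_{e_t}(x_t,u_t)+w_t,\qquad f_e(x,u)=Ax+Bu+c\ \text{ for }e=(A,B,c),
\end{equation}
where $u_t\in\U$ and the $w_t$ are independent with law $\mu$. An adversary picks $e_t$ from a non-empty Borel set $\Env$ of such triples. It knows the history and $u_t$, but not $w_t$. If $\Env$ has one element, we say that the system has \emph{no adversary} and write $f$ for $f_e$. The systems of~\cite{source} are of this kind.

A \emph{trace} is a sequence $(x_0,e_0)(x_1,e_1)\dots$, and a \emph{strategy} is a Borel map that assigns an input to each history $x_0,e_0,\dots,e_{t-1},x_t$. Once the initial state and the strategy are fixed, the history determines the past noise, and is determined by it together with the adversary's past moves. We may therefore describe an adversary as a sequence $\theta$ of Borel maps with $e_t=\theta_t(w_{<t})$.

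A trace \emph{satisfies} a specification $\varphi$ if it belongs to $\varphi$ and all its states lie in $\X$. A strategy \emph{wins} from $x$ if, against every adversary, the trace from $x$ satisfies $\varphi$ with probability~1. Let $\X_{init}(\varphi)$ be the set of states from which some strategy wins.

\begin{problem}\label{pf}
Given a system, determine which sets occur as $\X_{init}(\varphi)$ when $\varphi$ ranges over the tail specifications.
\end{problem}

\noindent\textbf{Approach overview.} We first show that winning strategies are confined to a convex set $\Cmax$. We then construct a controller that starts anywhere in $\Cmax$ and merges with a simulated run of a given strategy from another state. This solves Problem~\ref{pf}. A variant of the same construction, in which we choose the noise, shows that the long-run behavior of a system without an adversary is confined to a single convex set, all parts of which communicate. The results on GR(1) and on reachability follow from this.

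\section{Solution}\label{sec:solution}

\subsection{Invariant sets}

\begin{definition}[Invariance]
A compact set $\Inv\subseteq\X$ is (robust controlled) \emph{invariant} if for every $x\in\Inv$ there is $u\in\U$ such that $f_e(x,u)+\W\subseteq\Inv$ for all $e\in\Env$. Such an input is \emph{safe for $\Inv$} at $x$.
\end{definition}

The pairs $(x,u)$ in this definition form a compact set, so by (F3) a safe input can be chosen as a Borel function of $x$. Part (a) below is classical~\cite{bertsekas}.

\begin{proposition}\label{prop:inv}
(a) There is a largest invariant set $\Cmax$. It is convex, and so is the set of pairs $(x,u)$ with $x\in\Cmax$ and $u$ safe for $\Cmax$ at $x$.

(b) Suppose that a strategy keeps the trace from $x$ in $\X$ almost surely against every adversary. Then, against every adversary, almost surely all states lie in $\Cmax$ and all inputs are safe for $\Cmax$.
\end{proposition}

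\begin{proof}
(a) Let $\Cmax_0=\X$ and
\[
\Cmax_{k+1}=\{x\in\X\mid\exists u\in\U\ \forall e\in\Env:\ f_e(x,u)+\W\subseteq\Cmax_k\}.
\]
By induction, these sets are compact, convex and decreasing, and they contain every invariant set. Let $\Cmax$ be their intersection. For $x\in\Cmax$, the sets of inputs that witness $x\in\Cmax_{k+1}$ are non-empty, compact and decreasing, so they have a common element. Hence $\Cmax$ is invariant. The safe pairs form a convex set because each $f_e$ is affine.

(b) We show by induction on $k$ that $x_t\in\Cmax_k$ almost surely, for all $t$ and all adversaries. This holds for $k=0$. Assume it for $k$, and fix $\theta$, $t$ and $e$. Replacing $\theta_t$ by the constant $e$ changes neither $x_t$ nor $u_t$, so $f_e(x_t,u_t)+w_t\in\Cmax_k$ almost surely. The noise $w_t$ is independent of $(x_t,u_t)$ and has support $\W$, and $\Cmax_k$ is closed. Hence almost surely $f_e(x_t,u_t)+\W\subseteq\Cmax_k$. This holds simultaneously for a countable dense set of $e$, and then for all $e$ by continuity. Thus $x_t\in\Cmax_{k+1}$, with witness $u_t$. Intersecting over $k$ gives the claim.
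\end{proof}

In particular, $\X_{init}(\varphi)\subseteq\Cmax$ for every $\varphi$. From now on, \emph{safe} means safe for $\Cmax$, and $\alpha(x)$ is a fixed Borel choice of a safe input at $x\in\Cmax$. A strategy is \emph{safe} if it picks a safe input after every history that ends in $\Cmax$. A winning strategy can be made safe by replacing its unsafe inputs with those of $\alpha$. By Prop.~\ref{prop:inv}(b), it still wins. In Sec.~\ref{sec:transfer} and~\ref{sec:core} we assume $\Cmax\ne\emptyset$, which implies $\kappa\ge1$.

\begin{example}\label{ex:one}{\scshape(Illustrative example, part I)}
Let $\mathbf 1=(1,\dots,1)$ and $\kappa>1$. Consider the system without an adversary given by
\[
x_{t+1}=x_t+u_t+w_t,\qquad \W=[0,1]^N,\qquad \U=-\W,\qquad \X=\W+\{r\mathbf 1\mid 0\le r\le\kappa-1\}.
\]
The norm is the maximum norm, and $\X$ has diameter $\kappa$. The controller has exactly enough authority to cancel the last noise value. So every cube $\W+r\mathbf 1$ with $0\le r\le\kappa-1$ is invariant, and $\Cmax=\X$. If the noise is always $0$, then no coordinate can increase, and the last cube $\Inv=\W+(\kappa-1)\mathbf 1$ is never reached from the origin. Against worst-case noise, $\mathbf{FG}\,\Inv$ can thus be enforced from some states of $\Cmax$ but not from all.
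\end{example}

\subsection{Strategy transfer}\label{sec:transfer}

Let $u^a,u^b$ be safe at $a,b\in\Cmax$, respectively, and let $\lambda\in[0,1]$ and $e\in\Env$. Put
\[
x=\lambda a+(1-\lambda)b,\quad u=\lambda u^a+(1-\lambda)u^b,\quad z^a=f_e(a,u^a),\quad z^b=f_e(b,u^b),\quad v=z^a-z^b.
\]
Then $u$ is safe at $x$, and $\|v\|\le\kappa-1$ by Lemma~\ref{lem:convex}(b). Since $f_e(x,u)=z^b+\lambda v$, we have for all $\lambda',w,w^a,w^b$ that
\begin{equation}\label{eq:mix}
\begin{gathered}
w+(\lambda-\lambda')v=\lambda'w^a+(1-\lambda')w^b\\
\text{implies}\qquad f_e(x,u)+w=\lambda'(z^a+w^a)+(1-\lambda')(z^b+w^b).
\end{gathered}
\end{equation}
Alg.~\ref{alg:transfer} uses Eq.~(\ref{eq:mix}) with $w^a=w^b$. It runs a copy $a$ under $\alpha$ and a copy $b$ under a given strategy $\sigma$. It defines a strategy that makes no use of the density of the noise.

\begin{algorithm}[ht]
\caption{Transfer of a safe strategy $\sigma$ from $y\in\Cmax$ to $x_0\in\Cmax$, with parameter $\gamma\in(0,1]$.}\label{alg:transfer}
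\begin{algorithmic}
\State $a_0\gets x_0$;\quad $b_0\gets y$;\quad $\lambda_0\gets1$
\For{$t=0,1,2,\dots$}
\State $u^a\gets\alpha(a_t)$;\quad $u^b\gets\sigma(b_0,e_0,\dots,b_t)$
\State apply $u_t=\lambda_tu^a+(1-\lambda_t)u^b$, observe $e_t$ and $x_{t+1}$, and compute $w_t$
\State $z^a\gets f_{e_t}(a_t,u^a)$;\quad $z^b\gets f_{e_t}(b_t,u^b)$;\quad $v_t\gets z^a-z^b$
\State $\eta_t\gets\min\{\lambda_t,\ \gamma\,s(w_t,v_t)\}$;\quad $\tilde w_t\gets w_t+\eta_tv_t$
\State $a_{t+1}\gets z^a+\tilde w_t$;\quad $b_{t+1}\gets z^b+\tilde w_t$;\quad $\lambda_{t+1}\gets\lambda_t-\eta_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\medskip
\noindent\textbf{Merging time.} Let $\tau$ be the first $t$ with $\lambda_t=0$. Let $\beta_1,\beta_2,\dots$ be independent random variables, each distributed as the minimum of $N$ independent uniform variables on $[0,1]$. Thus $\Prob(\beta_i\ge r)=(1-r)^N$ for $r\in[0,1]$, and $\Exp\beta_i=1/(N+1)$.

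\begin{proposition}\label{prop:merge}
Against every adversary, Alg.~\ref{alg:transfer} keeps the state in $\Cmax$, satisfies $x_t=b_t$ for all $t\ge\tau$, and has $\Exp\tau<\infty$. If $\mu$ is uniform on $\W$, then for all $n\ge1$,
\[
\Prob(\tau\le n)\ge\Prob\big(\beta_1+\dots+\beta_n\ge(\kappa-1)/\gamma\big),\qquad\text{and}\qquad\Exp\tau\le(N+1)\kappa/\gamma.
\]
\end{proposition}

\begin{proof}
By the definition of slack, $\tilde w_t\in\W$. Hence $a_t,b_t\in\Cmax$ for all $t$. Induction with Eq.~(\ref{eq:mix}) gives $x_t=\lambda_ta_t+(1-\lambda_t)b_t$, which proves the first two claims.

We have $\tau\le n$ if and only if $\gamma\sum_{t<n}s(w_t,v_t)\ge1$. Let $d_t$ be the distance from $w_t$ to the boundary of $\W$. Since $\|v_t\|<\kappa$, we have $s(w_t,v_t)\ge d_t/\kappa$. The $d_t$ are i.i.d.\ and almost surely positive, so $\Exp\tau<\infty$.

Let $\mu$ be uniform. If $\kappa=1$, then $v_0=0$ and $\tau=1$. Otherwise, note that $v_t$ is a function of $w_{<t}$. For $r\in[0,1]$, Lemma~\ref{lem:convex}(a) gives
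\[
\Prob\big((\kappa-1)\,s(w_t,v_t)\ge r\mid w_{<t}\big)=\mu\Big(\W-\frac{r\,v_t}{\kappa-1}\Big)\ge(1-r)^N.
\]
By induction on $n$, the sum $(\kappa-1)\sum_{t<n}s(w_t,v_t)$ stochastically dominates $\beta_1+\dots+\beta_n$. This proves the first inequality. At the first time when $\beta_1+\dots+\beta_n$ reaches $(\kappa-1)/\gamma$, this sum is at most $(\kappa-1)/\gamma+1\le\kappa/\gamma$. Wald's identity now gives the second.
\end{proof}

\noindent\textbf{The simulated noise.} The copy $b$ is driven by the sequence $\tilde w$, whose law is not $\mu^\omega$. Moreover, the adversary reacts to the real system and not to the copy. If only half of the slack is used, neither fact affects almost-sure properties.

\begin{proposition}\label{prop:null}
Let $\gamma=1/2$ and fix an adversary $\theta$.

(a) There is an adversary $\tilde\theta$ such that $e_t=\tilde\theta_t(\tilde w_{<t})$ for all $t$.

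(b) If $\mathcal N\subseteq\W^\omega$ is Borel and $\mu^\omega(\mathcal N)=0$, then $\Prob(\tilde w\in\mathcal N)=0$.
\end{proposition}

\begin{proof}
(a) We have $s(\tilde w_t,v_t)=s(w_t,v_t)-\eta_t$. This equals $\eta_t$ if $s(w_t,v_t)\le2\lambda_t$, and it exceeds $\lambda_t=\eta_t$ otherwise. In both cases,
\[
w_t=\tilde w_t-\min\{\lambda_t,\,s(\tilde w_t,v_t)\}\,v_t.
\]
Since $\lambda_t$ and $v_t$ are Borel functions of $w_{<t}$, induction gives Borel maps $\psi_t\colon\W^t\to\W^t$ with $w_{<t}=\psi_t(\tilde w_{<t})$. On arguments for which the formula leaves $\W$, we substitute a fixed point of $\W$. Put $\tilde\theta_t=\theta_t\circ\psi_t$.

(b) Fix $w_{<t}$. If $v_t=0$, then $\tilde w_t=w_t$. Otherwise, the map $w_t\mapsto\tilde w_t$ sends each chord of $\W$ parallel to $v_t$ into itself. On each chord it has at most two affine pieces, with slopes $1$ and $1/2$. By Fubini's theorem, preimages of sets of volume zero have volume zero. Since $\mu$ and $\vol$ have the same null sets in $\W$, the conditional law of $\tilde w_t$ given $w_{<t}$ is absolutely continuous with respect to $\mu$.

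By induction on $n$ and Fubini's theorem, the law of $\tilde w_{<n}$ is absolutely continuous with respect to $\mu^n$. The variables $w_n,w_{n+1},\dots$ are independent of $\tilde w_{<n}$. Hence the sequence $(\tilde w_0,\dots,\tilde w_{n-1},w_n,w_{n+1},\dots)$ lies in $\mathcal N$ with probability~0. On the event $\tau\le n$, this sequence equals $\tilde w$. Since $\tau<\infty$ almost surely, the claim follows.
\end{proof}

\subsection{Recurrent core}\label{sec:core}

In this subsection the system has no adversary. A \emph{path} with $n$ steps is a sequence $x_0,\dots,x_n$ with $x_0\in\Cmax$ and $x_{t+1}\in f(x_t,u_t)+\W$, where $u_t$ is safe at $x_t$.

\begin{definition}[Core]
Let $\Core_n$ be the set of endpoints of paths with $n$ steps. The \emph{recurrent core} is $\Core=\bigcap_n\Core_n$.
\end{definition}

The sets $\Core_n$ are non-empty, compact, convex and decreasing, so $\Core$ is non-empty, compact and convex. A path that starts in $\Core$ stays in $\Core$. In particular, $\Core$ contains a translate of $\W$. Put $\varrho=1-1/\kappa$.

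\begin{proposition}\label{prop:shadow}
For every path $b_0,\dots,b_n$ and every $y\in\Cmax$, some path from $y$ with $n$ steps ends in $\varrho^na+(1-\varrho^n)b_n$ for some $a\in\Cmax$. In particular, every point of $\Core_n$ is within distance $\kappa\varrho^n$ of $\Core$.
\end{proposition}

\begin{proof}
For $n=0$, take $a=y$. For the induction step, use Eq.~(\ref{eq:mix}) with $\lambda=\varrho^n$, $\lambda'=\varrho^{n+1}$ and $u^a=\alpha(a)$, where $u^b$ and $w^b$ are the input and the noise of the given path. Since $\|v\|\le\kappa-1$, we can write $v=(\kappa-1)(w^a-w')$ with $w^a,w'\in\W$. Then $(\lambda-\lambda')v=\lambda'(w^a-w')$. So the premise of Eq.~(\ref{eq:mix}) holds for $w=\lambda'w'+(1-\lambda')w^b$, which lies in $\W$. For the last claim, take $y\in\Core$.
\end{proof}

To pass from paths to probabilities, write $p(Y\mid x,u)=\mu(Y-f(x,u))$. By (F1), this is continuous in $(x,u)$ for every Borel set $Y$. Call $u$ \emph{admissible for $Y$} at $x$ if $p(Y\mid x,u)=1$. At states of $\Cmax$, the inputs admissible for $\Cmax$ are the safe inputs. Given a Borel target $\Goal$ and a Borel set $Y$ with $\Goal\subseteq Y\subseteq\X$, define $\pos(Y)=\bigcup_jP^j$, where
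\begin{equation}\label{eq:pos}
P^0=\Goal,\qquad P^{j+1}=\Goal\cup\{x\in Y\mid\exists u\in\U:\ p(Y\mid x,u)=1,\ p(P^j\mid x,u)>0\}.
\end{equation}
Lemma~\ref{lem:pos} in the appendix shows that these sets are Borel, and that $\pos(Y)=Y$ implies almost-sure reachability of $\Goal$ from all of $Y$.

\begin{proposition}\label{prop:core}
Let $\Goal$ be a Borel set.

(a) If $\vol(\Goal\cap\Core)>0$, then one safe strategy reaches $\Goal$ almost surely from every state of $\Cmax$.

(b) If $\vol(\Goal\cap\Core)=0$, then every strategy that almost surely stays in $\X$ almost surely visits $\Goal$ only finitely often.
\end{proposition}

\begin{proof}
(a) We may assume $\Goal\subseteq\Cmax$. By Lemma~\ref{lem:pos}, it suffices to show that every $y\in\Cmax$ lies in $\pos(\Cmax)$.

For $n\ge1$, the endpoints of the paths from $y$ with $n$ steps form a set $Z_n+\W$, where $Z_n$ is the compact convex set of possible values of $f(x_{n-1},u_{n-1})$. By Prop.~\ref{prop:shadow}, every point of $\Core$ is within $\kappa\varrho^n$ of $Z_n+\W$. It follows that $Z_n+\W$ contains the center of every ball of radius $\kappa\varrho^n$ in $\Core$. Indeed, a hyperplane strictly separating the center from $Z_n+\W$ would give a point of the ball at a greater distance. So the sets $Z_n+\W$ cover the interior of $\Core$.

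Boundaries of convex sets have volume zero, and the interior of $Z_n+\W$ is covered by countably many open sets $z+\mathrm{int}\,\W$ with $z\in Z_n$. Hence $\vol(\Goal\cap(z+\W))>0$ for some $n$ and some $z\in Z_n$. That is, there is a path $y=x_0,\dots,x_{n-1}$, with safe inputs $u_0,\dots,u_{n-1}$, such that $p(P^0\mid x_{n-1},u_{n-1})>0$.

We now go backwards along this path. Suppose that $p(P^j\mid x_t,u_t)>0$ with $t\ge1$. The safe pairs form a compact convex set and $p(P^j\mid\cdot)$ is continuous. Hence $(1-\varepsilon)x_t+\varepsilon\,\Cmax\subseteq P^{j+1}$ for small $\varepsilon>0$. The convex body $K=f(x_{t-1},u_{t-1})+\W$ satisfies $x_t\in K\subseteq\Cmax$. So $K\cap P^{j+1}$ contains $(1-\varepsilon)x_t+\varepsilon K$, which has positive volume. Thus $p(P^{j+1}\mid x_{t-1},u_{t-1})>0$. At $t=0$ we obtain $y\in P^n$.

(b) By Prop.~\ref{prop:inv}(b), every prefix of the trace is almost surely a path, so $x_n\in\Core_n$. Since $\vol(\Core_n\setminus\Core)\to0$, (F2) gives $\Prob(x_n\in\Core)\to1$. Hence the state almost surely enters $\Core$ and stays there. Each $x_n$ with $n\ge1$ has a density, so it almost surely avoids $\Goal\cap\Core$.
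\end{proof}

\subsection{Correctness and complexity}

The first two theorems allow an adversary. The second one solves Problem~\ref{pf}.

\begin{theorem}\label{th:attr}{\scshape(Attraction)}
Let $\Inv$ be a non-empty invariant set. There is a strategy that, from every state of $\Cmax$ and against every adversary, keeps the state in $\Cmax$ and keeps it in $\Inv$ from a time $\tau$ on, where $\Exp\tau<\infty$. If $\mu$ is uniform, then $\Exp\tau\le(N+1)\kappa$ and
\begin{equation}\label{eq:sharp}
\Prob(\tau\le n)\ge\Prob(\beta_1+\dots+\beta_n\ge\kappa-1)\qquad\text{for all }n\ge1.
\end{equation}
For every $N$ and $\kappa>1$, Eq.~(\ref{eq:sharp}) is best possible for all $n$ simultaneously.
\end{theorem}

\begin{proof}
Run Alg.~\ref{alg:transfer} with $\gamma=1$, any $y\in\Inv$, and a safe strategy $\sigma$ that on $\Inv$ picks inputs safe for $\Inv$. Then $b_t\in\Inv$ for all $t$, and Prop.~\ref{prop:merge} gives the bounds. The last claim is proved in Ex.~\ref{ex:two}.
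\end{proof}

\begin{example}\label{ex:two}{\scshape(Illustrative example, part II)}
Take the system and the set $\Inv$ of Ex.~\ref{ex:one}, with uniform noise and $x_0=0$. Every $x\in\X$ satisfies $x(i)-x(j)\le1$ for all $i,j$. Hence $z+\W\subseteq\X$ forces all coordinates of $z$ to be equal. Let $m(x)=\min_ix(i)$. Under a strategy that almost surely stays in $\X$, we thus have almost surely
\[
m(x_{t+1})=m(x_t+u_t)+m(w_t)\le m(x_t)+m(w_t).
\]
The variables $m(w_t)$ are distributed as the $\beta_i$, and $m\ge\kappa-1$ on $\Inv$. So the probability of visiting $\Inv$ by time $n$ is at most the right-hand side of Eq.~(\ref{eq:sharp}). By Wald's identity, the expected time of the first visit is at least $(N+1)(\kappa-1)$.
\end{example}

\begin{theorem}\label{th:main}{\scshape(All or nothing)}
For every tail specification $\varphi$, either $\X_{init}(\varphi)=\emptyset$ or $\X_{init}(\varphi)=\Cmax$. If a safe strategy $\sigma$ wins from one state $y$, then Alg.~\ref{alg:transfer} with $\gamma=1/2$ wins from every state of $\Cmax$.
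\end{theorem}

\begin{proof}
We know that $\X_{init}(\varphi)\subseteq\Cmax$ and that a winning strategy can be made safe, so it suffices to prove the second claim. Fix $x_0\in\Cmax$ and an adversary $\theta$, and take $\tilde\theta$ from Prop.~\ref{prop:null}(a). Let $\mathcal N$ be the set of noise sequences for which the trace from $y$ under $\sigma$ and $\tilde\theta$ is not in $\varphi$. Since $\sigma$ wins from $y$, we have $\mu^\omega(\mathcal N)=0$.

The sequence $(b_t,e_t)_{t\ge0}$ is the trace from $y$ under $\sigma$ and $\tilde\theta$ with noise $\tilde w$. By Prop.~\ref{prop:null}(b), it is almost surely in $\varphi$. By Prop.~\ref{prop:merge}, the real trace stays in $\Cmax$ and almost surely differs from this sequence in only finitely many entries. So it satisfies $\varphi$ almost surely.
\end{proof}

\begin{example}\label{ex:obstacle}{\scshape(Obstacles)}
Let $x_{t+1}=x_t+u_t+w_t$ with $\X=[0,4]$, $\U=[-1,1]$ and $\W=[-0.1,0.1]$, so that $\Cmax=\X$. Require $\GF\,[3,4]$ and forbid all visits to $(1,3)$. The obstacle cannot be jumped, so the winning set is $[3,4]$. Hence Th.~\ref{th:main} does not extend to all LTL formulas. Removing $(1,3)$ from $\X$ shows that it does not extend to non-convex state spaces either.
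\end{example}

For a system without an adversary, let $V_\varphi(x)$ be the supremum, over all strategies, of the probability that the trace from $x$ satisfies $\varphi$. Let $V_{\rm safe}(x)$ and $V_\Cmax(x)$ be the corresponding suprema for staying in $\X$ forever and for reaching $\Cmax$ without leaving $\X$, respectively.

\begin{theorem}\label{th:value}{\scshape(Optimal probability)}
For a system without an adversary and a prefix-independent specification $\varphi$, either $V_\varphi=0$ on all of $\X$, or $V_\varphi=V_{\rm safe}=V_\Cmax$ on all of $\X$.
\end{theorem}

\begin{proof}
Suppose that $V_\varphi$ is positive somewhere. Lemma~\ref{lem:levy} in the appendix, with $K=\X$, gives a non-empty invariant set $\Inv$ that almost every satisfying trace visits. Since $\Inv\subseteq\Cmax$, we get $V_\varphi\le V_\Cmax$.

Conversely, follow any strategy until $\Cmax$ is reached, and then reach $\Inv$ using Th.~\ref{th:attr}. From there, use the strategy of Lemma~\ref{lem:levy}(b), which succeeds with probability at least $1-\varepsilon$. Since $\varphi$ is prefix-independent, $V_\varphi\ge(1-\varepsilon)V_\Cmax$ for every $\varepsilon>0$. Thus $V_\varphi=V_\Cmax$. Finally, $V_{\rm safe}\ge V_\varphi$ is positive somewhere, so the same argument for the set of all traces gives $V_{\rm safe}=V_\Cmax$.
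\end{proof}

The theorem does not assert that the suprema are attained. The next one tells which case of Th.~\ref{th:main} holds for a GR(1) winning condition.

\begin{theorem}\label{th:gr1}{\scshape(GR(1) criterion)}
Consider a system without an adversary and with $\Cmax\ne\emptyset$, and let $\varphi$ be as in Eq.~(\ref{eq:gr1}). Then $\X_{init}(\varphi)=\Cmax$ if
\begin{itemize}
\item[(i)] $\vol(\Goal_j\cap\Core)>0$ for every $j\in J$, or
\item[(ii)] for some $i\in I$, the closure $K_i$ of $\X\setminus\Hyp_i$ contains a non-empty invariant set.
\end{itemize}
Otherwise, $\X_{init}(\varphi)=\emptyset$.
\end{theorem}

\begin{proof}
Under (i), visit the goals cyclically using Prop.~\ref{prop:core}(a), with one step of $\alpha$ after each visit. Under (ii), start in the invariant set and stay there. The set $K_i\cap\Hyp_i$ lies in finitely many hyperplanes, so $\Hyp_i$ is almost surely not visited after time~0. Thus some state wins, and Th.~\ref{th:main} applies.

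Conversely, suppose that some strategy wins from some state and that (i) fails. By Prop.~\ref{prop:core}(b), the conclusion of Eq.~(\ref{eq:gr1}) almost surely fails, and hence so does the premise. So for some $i$ and $t$, with positive probability the state stays in $K_i$ from time $t$ on. Conditioning on a suitable history up to time $t$ gives a state and a strategy that stay in $K_i$ forever with positive probability. Lemma~\ref{lem:levy}, applied to $K_i$ and the set of all traces, gives (ii).
\end{proof}

\noindent\textbf{Complexity analysis.} Suppose that there is no adversary and that $\U$, $\W$, $\Cmax$ and a goal $\Goal$ are polytopes given by inequalities. Besides evaluating $\sigma$, one step of Alg.~\ref{alg:transfer} finds a safe input by linear programming and intersects a ray with $\W$.

Condition (i) can be tested up to a tolerance $\delta\in(0,1)$ without partitioning the state space. Let $n=\lceil\kappa\ln(\kappa/\delta)\rceil$. By Prop.~\ref{prop:shadow}, every point of $\Core_n\supseteq\Core$ is within $\delta$ of $\Core$. Maximize $r\ge0$ subject to $\Goal$ containing the ball of radius $r$ around the endpoint of a path with $n$ steps. This is a linear program of size polynomial in $n$ and the data. If it is infeasible, then $\Goal\cap\Core=\emptyset$. If its value exceeds $\delta$, then the convex body $\Core$ meets the interior of $\Goal$, so $\vol(\Goal\cap\Core)>0$. One of these outcomes occurs whenever $\Goal$ is farther than $\delta$ from $\Core$, or some point of $\Core$ lies deeper than $\delta$ in $\Goal$. We make no such claim for computing $\Cmax$ or for testing (ii).

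\subsection{Reachability}

The formula $\mathbf F\,\Goal$ is not a tail specification, because a target may be reachable only during an initial transient. The length of this transient has a bound that does not depend on the dimension.

\begin{theorem}\label{th:horizon}{\scshape(Bounded transient)}
Consider a system without an adversary and with $\Cmax\ne\emptyset$, and let $\Goal$ be a Borel set. If $\vol(\Goal\cap\Core)>0$, then $\X_{init}(\mathbf F\,\Goal)=\Cmax$. Otherwise, every strategy that wins $\mathbf F\,\Goal$ from a state almost surely visits $\Goal$ from that state by time $n=\lceil\kappa\ln\kappa\rceil$.
\end{theorem}

\begin{proof}
The first claim is Prop.~\ref{prop:core}(a). For the second, note that almost surely $x_0,\dots,x_n$ is a path and $u_n$ is safe. Apply Prop.~\ref{prop:shadow} to this path with $y\in\Core$. We get a state $x'=\lambda a+(1-\lambda)x_n$ in $\Core$, with $\lambda=\varrho^n\le1/\kappa$. The input $u'=\lambda\alpha(a)+(1-\lambda)u_n$ is safe at $x'$, so $f(x',u')+\W\subseteq\Core$. Moreover,
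\[
\|f(x',u')-f(x_n,u_n)\|\le\lambda(\kappa-1)<1.
\]
By Lemma~\ref{lem:convex}(a), $p(\Core\mid x_n,u_n)>0$. If $x_{n+1}\in\Core$, then almost surely $\Goal$ is not visited after time $n$. Since the strategy wins, the event that $x_0,\dots,x_n$ all avoid $\Goal$ has probability~0.
\end{proof}

The order $\kappa\ln\kappa$ cannot be improved. For $\kappa>4$, let $x_{t+1}=qx_t+w_t$ with $q=1-2/\kappa$, $\W=[0,1]$ and $\X=[0,\kappa]$. Then $\Core=[0,\kappa/2]$. Take $\Goal=[\kappa/2,\kappa/2+2]$ and $x_0=\kappa$. The offset $y_t=x_t-\kappa/2$ satisfies $y_{t+1}=qy_t+w_t-1$, so $0<y_{t+1}\le qy_t$ while $y_t>2$. Thus $\Goal$ is surely reached. If the noise stays close enough to~1, this takes at least $(\kappa/2-1)\ln(\kappa/4)$ steps.

\medskip
\noindent\textbf{Stopping at the target.} Finally, we consider the variant in which the state has to stay in $\X$ only until it reaches a Borel target $\Goal\subseteq\X$. For a Borel set $P$ with $\Goal\subseteq P\subseteq\X$, define $\stay(P)=\bigcap_jY^j$, where
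\[
Y^0=P,\qquad Y^{j+1}=\Goal\cup\{x\in P\mid\exists u\in\U:\ p(Y^j\mid x,u)=1\}.
\]
By (F1), the admissible pairs in $\X\times\U$ form a compact set at each stage. Hence $\stay(P)$ is Borel. As in Prop.~\ref{prop:inv}(a), it is the largest Borel set $Y$ between $\Goal$ and $P$ such that every state of $Y\setminus\Goal$ has an input admissible for $Y$.

Let $P_1$ be the union of the sets in Eq.~(\ref{eq:pos}) for $Y=\X$, with the requirement $p(Y\mid x,u)=1$ dropped. The MDP algorithm alternates
\[
Y_k=\stay(P_k),\qquad P_{k+1}=\pos(Y_k),\qquad k=1,2,\dots
\]
We call the computation of $P_k$ and $Y_k$ the $k$-th \emph{pass}. The iterations inside a pass may be infinite.

\begin{theorem}\label{th:passes}{\scshape(Two passes)}
For every system without an adversary and every Borel target $\Goal\subseteq\X$, the states from which $\Goal$ can be reached almost surely without leaving $\X$ are exactly those of $Y_2$. The set $Y_1$ can be strictly larger.
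\end{theorem}

\begin{proof}
The definitions give two trap properties. If $x\in Y\setminus\pos(Y)$, then every input admissible for $Y$ at $x$ is admissible for $Y\setminus\pos(Y)$. If $x\in\X\setminus P_1$, then $p(P_1\mid x,u)=0$ for every $u$.

Suppose that a strategy reaches $\Goal$ from $x$ almost surely without leaving $\X$. Call a Borel set \emph{good} if it almost surely contains all states up to and including the first visit to $\Goal$. If $Y$ is good, then almost surely all inputs before that visit are admissible for $Y$. By induction on $j$, it follows that $\stay(P)$ is good whenever $P$ is. The trap properties show that $P_1$ is good, and that $\pos(Y)$ is good whenever $Y$ is, since a trace that enters a trap almost surely never reaches $\Goal$. Hence $Y_2$ is good, and $x\in Y_2$.

For the converse, let $D_k=Y_k\setminus\pos(Y_k)$. By Lemma~\ref{lem:pos}, it suffices to show $D_2=\emptyset$. Every state of $D_k$ has an input admissible for $D_k$. By compactness of $\U$, the closure of $D_k$ is invariant, so $D_k\subseteq\Cmax$.

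Suppose that $D_2\ne\emptyset$. By (F3), some strategy stays in $D_2$ forever almost surely. So $\vol(D_2\cap\Core)>0$ by Prop.~\ref{prop:core}(b). By Prop.~\ref{prop:core}(a), a safe strategy reaches $D_2$ almost surely from every state of $\Cmax$. Since $D_2\subseteq P_1$, the second trap property gives $\Cmax\subseteq P_1$. By maximality, $\Cmax\subseteq Y_1$, so safe inputs are admissible for $Y_1$. By the first trap property, a safe strategy almost surely never leaves $D_1$. But $D_1$ lies in $\Cmax$ and is disjoint from $D_2\subseteq P_2$. Therefore $D_1=\emptyset$. Then $P_2=Y_1$, so $Y_2=Y_1$ and $D_2=D_1=\emptyset$, a contradiction.

For the last claim, let $x_{t+1}=u_t+w_t$ with
\[
\W=[-1,1]^2,\qquad\X=\U=\{x\mid |x(1)|+|x(2)|\le4\},\qquad\Goal=\{x\in\X\mid x(1)\ge3.5\}.
\]
The input $(4,0)$ reaches $\Goal$ with positive probability, and the input $0$ is always safe. So $P_1=Y_1=\X$. However, every input admissible for $\X$ has $u(1)\le2$ and cannot lead to $\Goal$. Hence $Y_2=\Goal$.
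\end{proof}

Algorithm~1 in the arXiv version of~\cite{source} makes a single pass, and on this example it returns all of $\X$.

\section{Case study}\label{sec:case}

We revisit the double integrator of~\cite{source}. Write $x=(\xi,\nu)$ for position and velocity. Then
\[
f(x,u)=(\xi+\nu+u/2,\ \nu+u),\quad\X=[-5,5]\times[-3,3],\quad\U=[-1,1],\quad\W=[-0.1,0.1]^2.
\]
The task there is to reach the square $[-1,1]^2$, up to its boundary. Three rounds of refinement gave a partial solution from a game with 250 states, and the authors judged persistent surveillance too expensive for their design.

\medskip
\noindent\textbf{The invariant set.} One step takes the quantity $\xi+k\nu$ to
\[
\xi+(k+1)\nu+(k+\tfrac12)u+w(1)+k\,w(2).
\]
So if $|\xi+k\nu|\le c_k$ on $\Cmax$, then $|\xi+(k+1)\nu|\le c_k+(k+\frac12)-0.1(k+1)$ on $\Cmax$. Starting from $c_0=5$, we find that $\Cmax$ lies in the decagon
\begin{equation}\label{eq:decagon}
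|\nu|\le3,\qquad|\xi|\le5,\qquad|\xi+\nu|\le5.4,\qquad|\xi+2\nu|\le6.7,\qquad|\xi+3\nu|\le8.9.
\end{equation}
A translate $z+\W$ lies in the decagon if and only if $z$ satisfies these inequalities with right-hand sides $2.9$, $4.9$, $5.2$, $6.4$ and $8.5$. The table gives such a point $z=f(x,u)$ for five of the vertices.
\begin{center}
\begin{tabular}{l c c c c c}
\hline
vertex $x$ & $(5,-3)$ & $(5,0.4)$ & $(4.1,1.3)$ & $(2.3,2.2)$ & $(-0.1,3)$\\
input $u$ & $1$ & $-1$ & $-1$ & $-1$ & $-1$\\
$f(x,u)$ & $(2.5,-2)$ & $(4.9,-0.6)$ & $(4.9,0.3)$ & $(4,1.2)$ & $(2.4,2)$\\
\hline
\end{tabular}
\end{center}
The other five vertices are their negatives. By symmetry and convexity the decagon is invariant, so it equals $\Cmax$.

\medskip
\noindent\textbf{Winning sets.} By Th.~\ref{th:main}, Eq.~(\ref{eq:decagon}) is the exact winning set of every tail specification that can be won from at least one state. For $|\xi|\le4.9$, the input $0$ is safe at $(\xi,0)$, and the constant sequence at this state is a path. So $\Core$ contains these states and their successors under this input, which fill the strip $[-5,5]\times[-0.1,0.1]$.

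The target of~\cite{source} overlaps this strip, so by Th.~\ref{th:horizon} its winning set is the decagon. Since the target lies in $\Cmax$, stopping at the target does not change the answer. By Th.~\ref{th:gr1}, the decagon is also the winning set for persistent surveillance of any finite family of polygons that each overlap the strip in positive area.

In contrast, every successor of a state in $\X$ satisfies $\xi-\nu\le5.7$. So the region $\xi\ge4$, $\nu\le-2$ misses $\Core$, although it overlaps $\Cmax$. Adding it as a surveillance goal makes the winning set empty.

\section{Conclusion and future work}\label{sec:concl}

Under convex constraints and full-dimensional noise, almost-sure control for a tail specification splits into two parts. One is the computation of the maximal invariant set, which is the same for all specifications. The other is the question of whether any state wins, and a single witness extends to all of that set by Alg.~\ref{alg:transfer}.

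Our proofs need noise in every direction, and they need the controller to see the state and the adversary's moves. It would be useful to know which lower-dimensional noise channels, and which forms of partial observation, preserve Th.~\ref{th:main}. We have also not extended Th.~\ref{th:value}--\ref{th:passes} to systems with an adversary.

\begin{thebibliography}{99}

\bibitem{abate} A.~Abate, M.~Giacobbe, and D.~Roy. Stochastic omega-regular verification and control with supermartingales. arXiv:2405.17304, 2024.

\bibitem{baier} C.~Baier and J.-P. Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{bertsekas} D.~P. Bertsekas. Infinite time reachability of state-space regions by using feedback control. \emph{IEEE TAC}, 17(5):604--613, 1972.

\bibitem{shreve} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

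\bibitem{blanchini} F.~Blanchini and S.~Miani. Any domain of attraction for a linear constrained system is a tracking domain of attraction. \emph{SIAM J. Control Optim.}, 38(3), 2000.

\bibitem{tail1} K.~Chatterjee. Concurrent games with tail objectives. \emph{Theor. Comput. Sci.}, 388, 2007.

\bibitem{colonius} F.~Colonius, J.~A.~N. Cossich, and A.~J. Santana. Controllability properties and invariance pressure for linear discrete-time systems. \emph{J. Dyn. Differ. Equ.}, 34, 2022.

\bibitem{dutreix} M.~Dutreix, J.~Huh, and S.~Coogan. Abstraction-based synthesis for stochastic systems with omega-regular objectives. arXiv:2001.09236, 2020.

\bibitem{gao} Y.~Gao, K.~H. Johansson, and L.~Xie. Computing probabilistic controlled invariant sets. \emph{IEEE TAC}, 66(7), 2021.

\bibitem{tail2} H.~Gimbert and F.~Horn. Solving simple stochastic tail games. In \emph{Proc. of SODA}, 2010.

\bibitem{liu} Z.~Liu and N.~Ozay. On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems. arXiv:2207.04726, 2022.

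\bibitem{parity} R.~Majumdar, K.~Mallik, A.-K. Schmuck, and S.~Soudjani. Symbolic control for stochastic systems via finite parity games. arXiv:2101.00834, 2021.

\bibitem{buchi} R.~Majumdar, K.~Mallik, and S.~Soudjani. Symbolic controller synthesis for B\"uchi specifications on stochastic systems. In \emph{Proc. of HSCC}, 2020. arXiv:1910.12137.

\bibitem{munoz} D.~Mu\~noz-Carpintero and M.~Cannon. Convergence of stochastic nonlinear systems and implications for stochastic model-predictive control. \emph{IEEE TAC}, 66(6), 2021.

\bibitem{fair} M.~Nazeri, A.~Abate, A.-K. Schmuck, and S.~Soudjani. Topological fairness in continuous-state systems. arXiv:2611.31150, 2026.

\bibitem{nguyen} H.-N. Nguyen, P.-O. Gutman, S.~Olaru, and M.~Hovd. Implicit improved vertex control for uncertain, time-varying linear discrete-time systems with state and control constraints. \emph{Automatica}, 49(9), 2013.

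\bibitem{gr1} N.~Piterman, A.~Pnueli, and Y.~Sa'ar. Synthesis of Reactive(1) designs. In \emph{Proc. of VMCAI}, pages 364--380, 2006.

\bibitem{rogers} C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. \emph{Arch. Math.}, 8:220--233, 1957.

\bibitem{source} M.~Svore\v{n}ov\'{a}, J.~K\v{r}et\'{i}nsk\'{y}, M.~Chmel\'{i}k, K.~Chatterjee, I.~\v{C}ern\'{a}, and C.~Belta. Temporal logic control for stochastic linear systems using abstraction refinement of probabilistic games. arXiv:1410.5387, 2014.

\bibitem{williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\appendix

\section{From positive probability to probability one}

Both lemmas concern systems without an adversary. They adapt standard arguments for finite MDPs, with (F1) and (F2) in place of finiteness.

\begin{lemma}\label{lem:pos}
Let $\Goal\subseteq Y\subseteq\X$ be Borel. Then the sets in Eq.~(\ref{eq:pos}) are Borel. If $\pos(Y)=Y$, then one strategy reaches $\Goal$ almost surely from every state of $Y$, using inputs admissible for $Y$ until then.
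\end{lemma}

\begin{proof}
Let $h_0$ be the indicator of $\Goal$. Let $h_{n+1}$ be $1$ on $\Goal$ and $0$ outside $Y$. For $x\in Y\setminus\Goal$, let
\[
h_{n+1}(x)=\max\Big\{\int h_n(f(x,u)+w)\,\mu(dw)\ \Big|\ u\in\U,\ p(Y\mid x,u)=1\Big\},
\]
with value $0$ if there is no such $u$. By (F1) and (F3), each $h_n$ is Borel and the maximum is attained by a Borel choice of $u$. The functions $h_n$ increase with $n$, and $P^n=\{h_n>0\}$. This proves measurability, and the same argument applies when the admissibility requirement is dropped.

If $\pos(Y)=Y$, then the bounded sets $B_n=\{x\in Y\mid h_n(x)<1/n\}$ decrease to the empty set, so their volumes tend to zero. By (F2), there is $n$ such that $p(B_n\mid x,u)\le1/2$ for all $x$ and $u$. Every state of $Y\setminus\Goal$ has an admissible input, so $h_{n+1}\ge1/(2n)$ on $Y$. Repeat the maximizing choices for $h_{n+1},\dots,h_1$ in blocks of $n+1$ steps. The state almost surely stays in $Y$ until it reaches $\Goal$, and each block reaches $\Goal$ with conditional probability at least $1/(2n)$.
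\end{proof}

\begin{lemma}\label{lem:levy}
Let $K\subseteq\X$ be compact, let $\varphi$ be prefix-independent, and let $L$ be the set of traces in $\varphi$ that stay in $K$. Suppose that $L$ has positive probability for some initial state and strategy. Then there is a non-empty invariant set $\Inv\subseteq K$ with the following properties.

(a) For every initial state and strategy, almost every trace in $L$ visits $\Inv$.

(b) For every $\varepsilon>0$, one strategy gives $L$ probability at least $1-\varepsilon$ from every state of $\Inv$.
\end{lemma}

\begin{proof}
Let $V(x)$ be the supremum over strategies of the probability of $L$ from $x$. Let $Q(z)$ be the same supremum for the random initial state $z+w$, where $w$ has law $\mu$. By (F1), $Q$ is a supremum of equicontinuous functions, so it is continuous. Prefix-independence gives
\[
V(x)=\max_{u\in\U}Q(f(x,u))\quad\text{for }x\in K,
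\]
and $V=0$ outside $K$. So $V$ is continuous on $K$, and $\Inv=\{x\mid V(x)=1\}$ is compact. Since $Q(z)\le\int V(z+w)\,\mu(dw)$ and $\Inv$ is closed, $Q(z)=1$ implies $z+\W\subseteq\Inv$. Hence $\Inv$ is invariant.

(a) Put $z_t=f(x_t,u_t)$. We have $\Prob(L\mid x_0,\dots,x_t)\le Q(z_t)$, so by (F4), $Q(z_t)\to1$ almost surely on $L$. On $L$ the sequence $z_t$ is bounded. Each of its limit points $z$ then has $Q(z)=1$, and hence $\mu(\Inv-z)=1$. By (F1), $p(\Inv\mid x_t,u_t)\to1$. The second part of (F4) shows that $\Inv$ is visited almost surely on $L$. In particular, $\Inv\ne\emptyset$.

(b) The set $Z=\{z\mid Q(z)=1\}$ is compact. For each $z\in Z$, some strategy gives $L$ probability greater than $1-\varepsilon$ from the random state $z+w$. By (F1), it does so for all points in a neighborhood of $z$. Finitely many of these neighborhoods cover $Z$. At $x\in\Inv$, use (F3) to pick an input $u$ with $f(x,u)\in Z$, and continue with the strategy of the first neighborhood that contains $f(x,u)$.
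\end{proof}

\end{document}
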